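# Iterated Filtering with Inherited Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated iterated filtering (Nguyen 2023) applies momentum to a sequence of filter means. We ask what happens when the momentum is given to the particles instead, so that resampling selects velocities as well as positions. We consider a log-likelihood in fixed dimension with a smooth, possibly curved ridge of condition number $\kappa$. The search starts on the ridge, the parameter is perturbed once per pass through the data, and the likelihood is simulated without bias and with bounded relative moments. Using random walk perturbations of order $r$, we follow the gradient flow along the ridge, for any fixed time and to any fixed accuracy, with $O(\kappa^{2/(2r+1)+\eta})$ simulations for every $\eta>0$. We also prove lower bounds for schemes that learn only from the particles and their non-negligible relative weights. In the worst case over dimensions, the exponent $2/(2r+1)$ is optimal among schemes of order $r$ whose runs have at least as many particles as passes. Schemes based on filter means have exponent at least $1$ with isotropic perturbations, whatever their momentum, and at least $1/2$ with adaptive Gaussian covariances. One inherited velocity gives $2/5$.

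*Keywords*: iterated filtering, sequential Monte Carlo, likelihood ridge, momentum, simulation complexity.

## 1. Introduction

The parameters of a partially observed Markov process (POMP) model are seldom all well identified. The data may determine a few combinations precisely and the others only weakly. The likelihood then has a narrow ridge, usually curved, along which a maximization algorithm must travel. This is especially hard when the model can only be simulated, because derivatives are unavailable and likelihood evaluations are noisy.

The original iterated filtering algorithm, IF1 (Ionides, Bretó, and King 2006; Ionides, Bhadra, Atchadé, and King 2011), estimates the score from the filter mean of a perturbed parameter. Doucet, Jacob, and Rubenthaler (2013) and Nguyen and Ionides (2017) refined this approximation. The Bayes map algorithm, IF2 (Ionides, Nguyen, Atchadé, Stoev, and King 2015), instead carries the whole particle swarm from one pass to the next. Its convergence theory was extended by Chen, Gerber, Andrieu, and Douc (2024) and Wheeler, Abkemeier, and Ionides (2025), and Del Moral and Gerber (2026) give time-uniform particle bounds for general Feynman–Kac models. These results do not quantify how the cost of maximization grows as a ridge narrows. Tan, Hooker, and Ionides (2024) speed up the search by automatic differentiation, which requires a differentiable simulator.

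Nguyen (2023) combined the filter-mean score with Nesterov acceleration. The resulting algorithm, AIF, lost much of its advantage over IF2 on a hard model. That paper attributes the loss to interpolation across nonlinear ridges and suggests looking for a hybrid of the two methods. This leads to our question: *does momentum reduce the number of simulations if it is placed inside the Bayes map?*

Extrapolation along a valley goes back to Gelfand and Tsetlin (1961) and Polyak (1964). Inherited step directions were used as a heuristic in evolutionary programming by Dunning (1995), and higher-order random walks are standard priors for time series (Kitagawa and Gersch 1996). Herty, Porretta, and Visconti (2026) give inertia to the particles of ensemble Kalman inversion, and Lu *et al.* (2026) analyze momentum in a curved valley with exact gradients. The closest asymptotic analysis we know is that of Beskos, Roberts, Thiery, and Pillai (2018), whose ridge scaling we adopt. They obtain a diffusion limit for random walk Metropolis on a flat ridge, on a time scale of $\kappa$ steps.

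We make three contributions, all for smooth ridges and one perturbation per pass. First, we show that the perturbations inherited by one surviving particle estimate the gradient along the ridge, and that successive survivors follow a differential equation of order $r$ on it. Second, we obtain an algorithm that climbs the ridge from a point on it with $O(\kappa^{2/(2r+1)+\eta})$ simulations. It estimates neither the tangent space nor a covariance matrix. Third, we prove lower bounds for a class of schemes containing the once-per-pass versions of IF1, AIF and IF2. They show that $r=2$ improves on all three by a power of $\kappa$, and that our exponent is sharp when runs have at least as many particles as passes.

Section 2 gives the setting. Section 3 presents the algorithms and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background on ridges and simulated likelihoods

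Let $\theta\in\mathbb R^d$, with $d$ fixed. We study log-likelihoods

$$\ell(\theta)=h(\theta)-\kappa V(\theta),\qquad \kappa=\varepsilon^{-2},\qquad \varepsilon\to0. \tag{1}$$

This form arises when some functions of $\theta$ are measured with errors of size $\varepsilon$ and the rest of the data contribute $h$. No concavity is assumed.

**Assumption 1.** *The functions $h$ and $V\ge0$ are smooth and do not depend on $\varepsilon$. The ridge $\mathcal M=\{V=0\}$ is a submanifold without boundary of dimension $p$, with $1\le p<d$. The restriction $A(x)$ of $\nabla^2V(x)$ to the normal space at $x\in\mathcal M$ is positive definite. Either $\mathcal M$ is compact, or $h$ and $V$ are periodic in the first coordinate and $\mathcal M$ is compact modulo the period.*

**Assumption 2.** *One simulation at $\theta$ returns $e^{\ell(\theta)}W$. Given $\theta$, the factor $W>0$ is independent of all other simulations and has mean one. Each of its moments is bounded uniformly in $\theta$ and $\varepsilon$.*

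For a POMP model, a simulation may be an importance weight or a particle filter estimate computed at a fixed $\theta$. Thus each parameter particle keeps its value throughout a pass. Implementations that also perturb between observations are not covered here. Our measure of cost is the total number of simulations.

We write $P_x$ for the orthogonal projection on the tangent space at $x\in\mathcal M$, and $\nabla_{\mathcal M}$ for the gradient on $\mathcal M$. The lag operator is $L\theta_k=\theta_{k-1}$, and $\Delta=1-L$.

## 3. Proposed iterated filtering with inherited momentum

Fix an order $r\ge1$. Each particle remembers its last $r$ positions and moves according to

$$D\theta_k=u_k+\sigma_k\xi_k,\qquad D=(1-L)(1-\alpha L)^{r-1},\qquad \xi_k\sim\mathcal N(0,I_d). \tag{2}$$

For $r=1$ and $u_k=0$, this is the random walk of IF2. For $r=2$, a particle also repeats a fraction $\alpha$ of its parent's last step.

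**Algorithm 1** One run of order $r$

> **Input:** starting positions $\theta_{1-r:0}$, number of passes $t$, momentum $\alpha\in[0,1]$, and for $k\le t$ the particle numbers $J_k$, replications $q_k$, scales $\sigma_k$ and drifts $u_k$.
>
> For $k=1,\dots,t$:
> 1. Create $J_k$ particles. If $k=1$, copy the start. Otherwise resample multinomially with the weights of pass $k-1$.
> 2. Move each particle independently by (2).
> 3. Weight each particle by the product of $q_k$ simulations at its new position.
>
> **Output:** the *survivor*, one particle drawn with the final weights.

A run starts *at rest* if $\theta_{1-r}=\dots=\theta_0$. In a *chain* of runs, each run starts from the last $r$ positions of the preceding survivor.

Our perturbation policy has constants $\rho\in(0,1]$, $\eta>0$, $0<\nu\le1/(2r+1)$, $\gamma\ge0$, $u\in\mathbb R^d$ and an integer $q$. We set

$$\begin{gathered}\sigma_k=\sigma=\rho\varepsilon,\qquad t=\lceil\sigma^{-2\nu}\rceil,\qquad J_k=J=\lceil t\varepsilon^{-\eta}\rceil,\\ T=(\sqrt t/\sigma)^{1/r},\qquad n=T/t,\qquad \alpha=1-\gamma/T,\qquad u_k=T^{-r}u.\end{gathered} \tag{3}$$

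We take $q_k=q$ in the last $r$ passes and $q_k=1$ before them. The final replications keep the survivor close to the ridge. Throughout, $q$ exceeds a constant that depends only on $V,r,\rho,\eta$.

Under this policy the particles respond to the function

$$U(x)=h(x)-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\left(I+\frac{\rho^2A(x)}{|1-e^{i\omega}|^{2r}}\right)d\omega,\qquad x\in\mathcal M. \tag{4}$$

The correction resembles the transverse zero-point energy of a constrained quantum system (Froese and Herbst 2001). It can be made as small as desired, since $\nabla_{\mathcal M}U=\nabla_{\mathcal M}h+O(\rho^{1/r})$ uniformly.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Make one run from rest at $x_0\in\mathcal M$ under policy (3), with $\nu=1/(2r+1)$, $\gamma=0$ and $u=0$. Let $\xi_1,\dots,\xi_t$ be the perturbations along the ancestry of the survivor, and put*

$$\hat g=\frac{(r+1)!}{\sqrt t}\sum_{k=1}^t\xi_k .$$

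*There is an event $\Omega$, with probability tending to one, such that*

$$\mathbb E[\hat g\,1_\Omega]=\nabla_{\mathcal M}U(x_0)+o(1),\qquad \mathbb E[|\hat g|^2\,1_\Omega]=O(1).$$

The exponent has a simple explanation. Selection holds the swarm within about $\varepsilon$ of the ridge, while in $t$ passes it spreads a distance $\sigma t^{r-1/2}$ along it. Lineages therefore accumulate log-weight differences of order $\sigma t^{r+1/2}$ from the slope of the ridge. These reach order one when $t\asymp\kappa^{1/(2r+1)}$, and slightly more than $t$ particles suffice to detect them.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Run a chain from rest at $x_0\in\mathcal M$ under policy (3), and let $\theta^{[m]}$ be the position of its $m$th survivor. Put $\lambda_0=1$ if $\nu=1/(2r+1)$, and $\lambda_0=0$ otherwise. Suppose that a curve $x:[0,S]\to\mathcal M$ solves*

$$P_x\left[\left(\frac d{ds}+\gamma\right)^{r-1}\frac{dx}{ds}-u\right]=\frac{\lambda_0}{(r+1)!}\nabla_{\mathcal M}U(x), \tag{5}$$

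*with $x(0)=x_0$ and $x^{(j)}(0)=0$ for $1\le j<r$. Then*

$$\max_{m\le Sn}|\theta^{[m]}-x(m/n)|\to0\quad\text{in probability}.$$

*These runs use $O(\kappa^{(1+(2r+1)\nu)/(2r)+\eta})$ simulations.*

For $r=2$, $\nu=1/5$ and $u=0$, equation (5) is the heavy ball equation on the ridge, with force $\nabla_{\mathcal M}U/6$. Perturbation and resampling alone thus produce a momentum method, at cost $O(\kappa^{1/2+\eta})$.

Shorter runs do not sense the slope, but they move along the ridge cheaply in a prescribed direction. Our hybrid uses long runs to estimate the gradient and short runs to take the step.

**Algorithm 2** Iterated filtering with inherited momentum

> **Input:** starting point $\hat\theta_0$, step size $\beta$, integers $M,K,q$, and constants $\rho,\eta$.
>
> For $m=1,\dots,M$:
> 1. Make $K$ independent runs from rest at $\hat\theta_{m-1}$, with $\nu=1/(2r+1)$, $\gamma=0$ and $u=0$. Let $\bar g$ be the average of their estimates $\hat g$.
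> 2. Run a chain of $\lfloor n\rfloor$ runs from rest at $\hat\theta_{m-1}$, with $\nu=(2r+1)^{-2}$, $\gamma=0$ and $u=r!\,\beta\bar g$.
> 3. Let $\hat\theta_m$ be the position of the last survivor.
>
> **Output:** $\hat\theta=\hat\theta_M$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $x_*(s)$ solve $x_*'=\nabla_{\mathcal M}h(x_*)$ with $x_*(0)=\hat\theta_0\in\mathcal M$. For all $r\ge1$ and $S,\delta,\eta>0$, there are $\beta,M,K,q,\rho$, independent of $\kappa$, with the following property. For all large $\kappa$, Algorithm 2 uses*

$$O\big(\kappa^{2/(2r+1)+\eta}\big)$$

*simulations, and with probability at least $1-\delta$,*

$$|\hat\theta-x_*(S)|\le\delta,\qquad \ell(\hat\theta)\ge\ell(x_*(S))-\delta .$$

In particular, if the gradient flow converges to the highest point of the ridge, Algorithm 2 reaches the log-likelihood of that point to any fixed accuracy at this cost. The tuning constants may depend on $h$ and $V$.

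## 4. Lower bounds on toy examples

A *scheme of order $r$* makes a sequence of runs of Algorithm 1. Each pass reports all positions, the resampled indices, and the weights divided by their maximum. Relative weights below $\varepsilon^b$ are reported as zero, where $b$ is any fixed constant. All inputs of a run, and the final estimate $\hat\theta$, may be arbitrary randomized functions of the reports of earlier runs. A scheme has budget $B$ if it never uses more than $B$ simulations.

Algorithm 2 is such a scheme. With one perturbation per pass, IF2 is a single run of order one. Up to the truncation of negligible weights, IF1 and AIF are schemes whose runs have one pass, for any step sizes, momentum and cooling. The definition excludes methods that compare absolute likelihood estimates between passes.

In both examples, $\log W\sim\mathcal N(-1/2,1)$. Log-normal noise is the usual limit for particle filter estimates (Bérard, Del Moral, and Doucet 2014). The scheme knows $V$, and

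$$h(\theta)=\pm\sin\theta^{(1)}$$

with unknown sign, where $\theta^{(i)}$ denotes the $i$th coordinate. We say that a scheme *fails* if, for at least one sign,

$$\mathbb P\{\ell(\hat\theta)\le0\}\ge\tfrac12-o(1).$$

A point of the ridge with $\theta^{(1)}=0$ already has $\ell=0$. From that point, Theorem 3 gives $\ell(\hat\theta)>0.8$ with probability as close to one as desired, in both examples and for both signs.

### 4.1. Linear toy example

**Theorem 4.** *Let $r\ge1$ and $\eta>0$. Take an integer $m\ge2$ with $m>1/\eta$, and let $d=2m+1$ and $V(\theta)=\sum_{i\ge2}(\theta^{(i)})^2$. A scheme of order $r$, with budget $B$ and runs of at most $t$ passes, fails whenever*

$$B\,t^{2r-1}\le\kappa^{1-\eta}.$$

This has three consequences.

- With $t=1$, IF1 and AIF with isotropic perturbations need $\kappa^{1-\eta}$ simulations.
- If each run has $J_k$ at least equal to its length, then $t\le\sqrt B$, so $\kappa^{2(1-\eta)/(2r+1)}$ simulations are needed. Algorithm 2 satisfies this condition. Its exponent is therefore optimal in this class, in the worst case over dimensions.
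- Since $t\le B$ always, IF2 with isotropic perturbations needs $\kappa^{(1-\eta)/2}$ simulations for any preset particle numbers and cooling schedule.

### 4.2. Nonlinear toy example

On a straight ridge, one could stretch the perturbations along the ridge. Curvature limits this remedy.

**Theorem 5.** *Let $d=2$, $V(\theta)=(|\theta|^2-1)^2$ and $\eta>0$. Consider a scheme whose runs have one pass, and allow each run to draw its particles independently from a Gaussian law with any adaptively chosen mean and covariance. The scheme fails whenever $B\le\kappa^{1/2-\eta}$.*

Algorithm 2 with $r=2$ solves this example with $O(\kappa^{2/5+\eta})$ simulations, using only isotropic noise.

## 5. Conclusion

On a smooth ridge, the placement of momentum changes the simulation cost by a power of the condition number. Momentum applied to isotropic filter means cannot bring the worst-case exponent below one. Momentum inherited by the particles gives $2/5$, and higher orders give $2/7,2/9,\dots$.

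The results are asymptotic. Their constants may grow quickly with $d$ and $r$, and we have not tested the algorithm numerically. The lower bounds concern iterated filtering schemes and do not apply to all derivative-free methods. We leave open whether long runs with few particles can improve on the exponent $2/(2r+1)$. The initial approach to the ridge, and perturbations between observations, also remain to be analyzed.

## A. Proofs

We first study one run under policy (3). Put $\Lambda=\log(1/\varepsilon)$, and let $\tilde O$ hide powers of $\Lambda$. The constants $C,c>0$ do not depend on $\varepsilon$ and may change from line to line. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$.

Let $\lambda=\sigma t^{r+1/2}$ and $\vartheta=1/T+\varepsilon$. Then

$$\lambda\to\lambda_0,\qquad T^{-r}=\sigma/\sqrt t,\qquad n=(t/\lambda)^{1/r}\le1/\sigma .$$

Each of $1/t$, $1/n$ and $t\vartheta$ is $O(\varepsilon^c)$.

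**Coordinates.** Let $\operatorname{pr}$ be the nearest-point projection on $\mathcal M$, and put $x_k=\operatorname{pr}\theta_k$. Near $x_0$, choose smooth orthonormal frames $F(x)$ and $E(x)$ for the tangent and normal spaces, with derivative bounds independent of $x_0$. We identify $A$ with $E^\top\nabla^2V\,E$, so that $A\ge aI$ for some $a>0$. Write $\theta_k=x_k+\varepsilon E(x_k)z_k$ and define

$$v(k)=(T^j\Delta^jx_k)_{0\le j<r},\qquad \mathbf z_k=(z_{k-r+1},\dots,z_k),\qquad \chi_k=\rho^{-1}\Delta^rz_k,$$

$$\zeta_k=\sigma^{-1}F(x_{k-1})^\top(Dx_k-T^{-r}u),\qquad \bar\zeta_k=t^{-1/2}\sum_{i\le k}\zeta_i .$$

The map $x\mapsto F(x_{k-1})^\top x$ is a chart of $\mathcal M$ near $x_{k-1}$. Given the past, $(\zeta_k,z_k)$ are therefore local coordinates for $\theta_k$. The path $x$ is a function of $\zeta$ alone.

Put $C_0=4^r/(2\rho^2)$ and $\delta_0=\eta/(8C_0)$, and fix $R$. A start is *admissible* if $|v_j(0)|\le R$ for $1\le j<r$ and $|\mathbf z_0|^2\le\delta_0\Lambda$. All estimates below are uniform over admissible starts and $|u|\le R$.

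Let $\mathcal G_k$ be the set of paths, in these coordinates, such that for all $i\le k$,

$$|\zeta_i|\le\Lambda,\qquad |z_i|\le\Lambda,\qquad |\bar\zeta_i|\le\Lambda^{3/4},\qquad \sum_{j=1}^i|z_j|^2\le 8dt/a .$$

Let $\mathcal G_k^+$ consist of the paths in $\mathcal G_{k-1}$ extended by a step with $|\zeta_k|,|z_k|\le\Lambda^2$.

The map $G(\theta)=\theta-\operatorname{pr}\theta$ has derivative $I-P_x$ at $x\in\mathcal M$. For $v=(v_0,\dots,v_{r-1})$ with $v_0\in\mathcal M$, set

$$\Phi(v)=-\frac{d^r}{ds^r}G\Big(\sum_{j<r}\frac{v_js^j}{j!}\Big)\Big|_{s=0},\qquad \psi(v)=u-\sum_{j=1}^{r-1}\binom{r-1}{j-1}\gamma^{r-j}v_j,$$

and $f(v)=P_{v_0}\psi(v)+\Phi(v)$. Differentiating $G(x(s))=0$ a total of $r$ times shows that (5) is equivalent, for curves in $\mathcal M$, to

$$x^{(r)}=f(x,x',\dots,x^{(r-1)})+\frac{\lambda_0}{(r+1)!}\nabla_{\mathcal M}U(x). \tag{6}$$

**Lemma 1.** *On $\mathcal G_k^+$, for $i\le k\le t$, we have $v(i)=v(0)+\tilde O(1/n)$ and*

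$$\sum_{j\le i}T^r\Delta^rx_j=i\,f(v(0))+tF(x_0)\bar\zeta_i+O(t\varepsilon^c), \tag{7}$$

$$\sum_{j\le i}|\xi_j|^2=\sum_{j\le i}\big(|\zeta_j|^2+|\chi_j|^2\big)+i|\bar b|^2+O(\varepsilon^c), \tag{8}$$

*where $\bar b=O(t^{-1/2})$ does not depend on the path. Moreover, a path in $\mathcal G_{k-1}$ extended with $|\xi_k|\le\Lambda$ lies in $\mathcal G_k^+$.*

*Proof.* Assume inductively that $|v(j)-v(0)|\le1$ for $j<i$. Let $Y$ be the polynomial of degree less than $r$ with $Y(-j/T)=x_{i-j}$ for $1\le j\le r$. Newton's interpolation formula gives

$$Y^{(j)}(0)=v_j(i-1)+O(1/T),\qquad x_i=Y(0)+\Delta^rx_i .$$

Expanding $D=\Delta(\Delta+\gamma L/T)^{r-1}$ gives

$$Dx_i-T^{-r}u=\Delta^rx_i-T^{-r}\psi(v(i-1))+O(T^{-r-1}). \tag{9}$$

The function $G\circ Y$ vanishes at the $r$ interpolation nodes, so its value at zero equals its $r$th backward difference. Hence

$$G(Y(0))=-T^{-r}\Phi(v(i-1))+O(T^{-r-1}).$$

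In particular $Y(0)$ is within $O(T^{-r})$ of $\mathcal M$. By (9) and the chart property, $\Delta^rx_i=\tilde O(\sigma)$, and so $|x_i-x_{i-1}|=\tilde O(\vartheta)$. Expanding $G(x_i)=0$ about $Y(0)$ now yields

$$(I-P_{x_{i-1}})\Delta^rx_i=T^{-r}\Phi(v(i-1))+\tilde O(\sigma\vartheta).$$

Adding the tangential part given by (9), we obtain

$$T^r\Delta^rx_i=f(v(i-1))+\sqrt t\,F(x_{i-1})\zeta_i+\tilde O(\sqrt t\,\vartheta). \tag{10}$$

Summation by parts gives

$$t^{-1/2}\sum_{j\le i}F(x_{j-1})\zeta_j=F(x_0)\bar\zeta_i+\tilde O(t\vartheta).$$

The increment of $v_{r-1}$ at step $i$ is (10) divided by $T$. For $j<r-1$, the increment of $v_j$ is $v_{j+1}(i)/T$. Therefore $v(i)-v(0)=\tilde O(t/T)$, which closes the induction. Summing (10) proves (7).

For (8), write

$$\sigma^{-1}(Dx_i-T^{-r}u)=F(x_{i-1})\zeta_i+E(x_{i-1})b_i .$$

The estimates above give

$$b_i=t^{-1/2}E(x_{i-1})^\top(\Phi-\psi)(v(i-1))+\tilde O(\vartheta).$$

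Let $\bar b$ be the leading term for $i=1$. Then $b_i-\bar b=\tilde O(t^{-1/2}/n+\vartheta)$, so $\sum_{j\le i}|b_j|^2=i|\bar b|^2+O(\varepsilon^c)$. Also $b_i-b_{i-1}=\tilde O(\vartheta)$, because $v$ changes by $\tilde O(\sqrt t/T)$ per step.

The frames change by $\tilde O(\vartheta)$ per step, and the coefficients of $D-\Delta^r$ are $O(1/T)$. Thus (2) gives

$$\xi_i=F(x_{i-1})\zeta_i+E(x_{i-1})(\chi_i+b_i)+\tilde O(\vartheta). \tag{11}$$

The partial sums of $\chi$ telescope and are $\tilde O(1)$. Summation by parts therefore gives $\sum_{j\le i}b_j\cdot\chi_j=\tilde O(t^{-1/2}+t\vartheta)$. Squaring (11) and summing proves (8).

Finally, extend a path in $\mathcal G_{k-1}$ by $\zeta_k=0$, $z_k=0$. By (11), this step has $\xi_k=O(\Lambda)$. Any extension with $|\xi_k|\le\Lambda$ is within $O(\varepsilon\Lambda)$ of this one, and so has $\zeta_k,z_k=O(\Lambda)$. □

**A Gaussian reference model.** Let $\bar x$ be the path with $\zeta=0$, and put $A_i=A(\bar x_i)$. Define a measure $\Gamma_k$ by taking all $\zeta_i,\chi_i$, $i\le k$, independent standard normal and weighting by

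$$\exp\Big(-\frac12\sum_{i\le k}q_iz_i^\top A_iz_i\Big).$$

Let $\bar\Gamma_k$ be its normalization. Let $H_{j,k}(\mathbf z)$ be the expected weight of passes $j+1,\dots,k$ given $\mathbf z_j=\mathbf z$.

**Lemma 2.** *For $0\le j\le k\le t$,*

$$e^{-C_0|\mathbf z|^2}H_{j,k}(0)\le H_{j,k}(\mathbf z)\le H_{j,k}(0),\qquad H_{0,k}(0)\ge c\,H_{0,j}(0)H_{j,k}(0). \tag{12}$$

*The complement of $\mathcal G_k$ has negligible probability under $\bar\Gamma_k$, also when the last weight is omitted. For $q$ large, under $\bar\Gamma_t$,*

$$\mathbb E|\mathbf z_t|^2\le\frac{2C_0|\mathbf z_0|^2+rd}{qa},\qquad \mathbb P\{r|\mathbf z_t|^2>\delta_0\Lambda\}=O(\varepsilon^3). \tag{13}$$

*Proof.* Completing the square gives $H_{j,k}(\mathbf z)=H_{j,k}(0)e^{-\mathcal E}$, where

$$\mathcal E=\min_{z_{j+1:k}}\ \frac12\sum_{i=j+1}^k\big(\rho^{-2}|\Delta^rz_i|^2+q_iz_i^\top A_iz_i\big).$$

The choice $z_{j+1:k}=0$ shows that $0\le\mathcal E\le C_0|\mathbf z|^2$. This proves the first part of (12).

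Under $\bar\Gamma_k$, the vector $z_{1:k}$ is Gaussian and independent of $\zeta$. Its covariance is at most $\operatorname{diag}(1/(q_ia))$. Its mean is the minimizer above with $j=0$, so

$$a\sum_iq_i|\mathbb Ez_i|^2\le2C_0|\mathbf z_0|^2 .$$

When $\mathbf z_0=0$, we have $H_{0,k}(0)=H_{0,j}(0)\,\mathbb E_{\bar\Gamma_j}H_{j,k}(\mathbf z_j)$ and $\mathbb E_{\bar\Gamma_j}|\mathbf z_j|^2\le rd/a$. Jensen's inequality gives the second part of (12).

Gaussian and chi-squared tail bounds show that $\mathcal G_k$ fails with probability at most $Ct\,e^{-c\Lambda^{3/2}}+e^{-ct}$. If the last weight is omitted, $z_k$ is a fixed linear function of $\mathbf z_{k-1}$ plus $\rho\chi_k$, and the same bound holds.

The bounds on the mean and covariance give the first part of (13). If $q\ge8rC_0/a$, then $|\mathbb E\mathbf z_t|^2\le\delta_0\Lambda/(4r)$. The probability in (13) is then at most $C\exp(-qa\delta_0\Lambda/(16r))$, which is $O(\varepsilon^3)$ for $q$ large. □

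Multiplying all weights of a pass by a constant does not affect the algorithm. We therefore take the mean weight at pass $i$ to be

$$\exp\{q_i(\ell(\theta_i)-h(\bar x_i))+|\bar b|^2/2\}.$$

The *Feynman–Kac measure* up to pass $k$ is the law of the path (2) multiplied by these mean weights. Let $R_k$ be its density on $\mathcal G_k^+$ with respect to $\Gamma_k$.

**Lemma 3.** *On $\mathcal G_k^+$ we have $|\log R_k|\le C\Lambda^{3/4}$, also when the last weight is omitted from both measures. Outside a set of $\bar\Gamma_t$-probability $O(\varepsilon^c)$,*

$$\log R_t=\sum_{j\le t}m_j\cdot\zeta_j+O(\varepsilon^c),\qquad m_j=\sigma\binom{t-j+r}{r}F(x_0)^\top\nabla_{\mathcal M}U(x_0). \tag{14}$$

*Proof.* Subtract (7) for $\bar x$ from (7) for $x$, and sum $r-1$ more times. Since $T^{-r}t^r=\lambda/t$, this gives

$$x_i-\bar x_i=y_i+O(\varepsilon^c/t),\qquad y_i=\sigma F(x_0)\sum_{j\le i}\binom{i-j+r-1}{r-1}\zeta_j .$$

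The bound on $\bar\zeta$ gives $|y_i|\le C\Lambda^{3/4}/t$. Let $B_i$ be the derivative of $A$ at $x_0$ in the direction $y_i$. Taylor expansion of (1), with $|\bar x_i-x_0|=\tilde O(1/n)$, yields

$$\ell(\theta_i)=h(\bar x_i)-\tfrac12z_i^\top A_iz_i+y_i\cdot\nabla_{\mathcal M}h(x_0)-\tfrac12z_i^\top B_iz_i+O(\varepsilon^c/t).$$

The volume element is $d\theta_i=\sigma^d(1+\tilde O(\vartheta))\,d\zeta_i\,d\chi_i$. Combining these facts with (8), we get

$$\log R_k=\sum_{i\le k}\Big(y_i\cdot\nabla_{\mathcal M}h(x_0)-\tfrac12z_i^\top B_iz_i\Big)+O(\varepsilon^c). \tag{15}$$

The extra replications in the last $r$ passes, or an omitted last weight, change the right side by $\tilde O(1/t)$. Since $\sum_i|z_i|^2=O(t)$, the first claim follows.

For the second, fix $\zeta$ satisfying the conditions in $\mathcal G_t$. Let $\mathbf B=\operatorname{diag}(B_i)$, and let $\mathbf C$ be the covariance of $z=z_{1:t}$ under $\bar\Gamma_t$. We have $\|\mathbf B\|=\tilde O(1/t)$, $\|\mathbf C\|\le1/a$ and $|\mathbb Ez|^2=O(\Lambda)$. Hence $z^\top\mathbf Bz$ has mean $\operatorname{tr}(\mathbf{BC})+\tilde O(1/t)$ and variance $\tilde O(1/t)$.

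In the precision matrix $\mathbf C^{-1}$, make $\Delta$ periodic and replace each $q_iA_i$ by $A(x_0)$. This is a change of bounded rank and norm, plus a change of norm $\tilde O(1/n)$. Both precision matrices are at least $aI$, so their inverses differ by $\tilde O(1+t/n)$ in trace norm. The new inverse is block circulant. Its diagonal blocks are Riemann sums, with error $O(1/t)$, for

$$\Sigma=\frac1{2\pi}\int_{-\pi}^{\pi}\big(A(x_0)+\rho^{-2}|1-e^{i\omega}|^{2r}I\big)^{-1}d\omega .$$

By Chebyshev's inequality, $z^\top\mathbf Bz=\sum_i\operatorname{tr}(B_i\Sigma)+O(\varepsilon^c)$ outside a set of probability $O(\varepsilon^c)$. Differentiating (4) gives

$$y_i\cdot\nabla_{\mathcal M}h(x_0)-\tfrac12\operatorname{tr}(B_i\Sigma)=y_i\cdot\nabla_{\mathcal M}U(x_0).$$

Summing over $i$ in (15) proves (14). □

Since $\|\Sigma\|=O(\rho^{1/r})$, the last identity also proves the bias bound stated after (4).

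**Lemma 4.** *For a run from an admissible start, there is an event $\Omega$ with $\mathbb P(\Omega^c)=O(\varepsilon^2)$ on which the survivor's path lies in $\mathcal G_t$ and $r|\mathbf z_t|^2\le\delta_0\Lambda$. Along that path,*

$$\mathbb E[F(x_0)\bar\zeta_t1_\Omega]=\frac{\lambda_0\nabla_{\mathcal M}U(x_0)}{(r+1)!}+o(1),\qquad \mathbb E[|\bar\zeta_t|^21_\Omega]=O(1), \tag{16}$$

$$\mathbb E[|\mathbf z_t|^21_\Omega]\le\frac{2C_0|\mathbf z_0|^2+rd}{qa}+o(1). \tag{17}$$

*Proof.* Consider a modified run. At pass $k$, a particle is *killed*, meaning given weight zero, if its path is outside $\mathcal G_k$ or the product of its noise factors exceeds $\varepsilon^{-\eta/8}$. The two runs agree until the first killing. By Assumption 2, truncating the noise changes mean weights by negligible relative amounts, which we absorb in $R_k$.

Let $Z_k=\int_{\mathcal G_k}R_k\,d\Gamma_k$. Let $\hat Z_k$ be the product of the average weights in passes $1,\dots,k$, set to zero after extinction. We use the standard unbiasedness identity (Del Moral 2004, Chapter 7): the weighted empirical law of the paths at pass $k$, multiplied by $\hat Z_k$, has expectation $1_{\mathcal G_k}R_k\Gamma_k$.

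*Concentration of $\hat Z_k$.* For a path in $\mathcal G_j$, let $Q_{j,k}$ be the expected product of its modified weights in passes $j+1,\dots,k$ under (2). Lemmas 2 and 3 give

$$Q_{j,k}\le e^{C\Lambda^{3/4}}H_{j,k}(0),\qquad e^{-C\Lambda^{3/4}}\varepsilon^{\eta/8}H_{0,k}(0)\le Z_k\le e^{C\Lambda^{3/4}}H_{0,k}(0).$$

Every modified weight $w_j$ is at most $C\varepsilon^{-\eta/8}$, and $H_{j-1,j}(0)\ge c$. Applying (12) twice, we obtain for small $\varepsilon$

$$Z_{j-1}\,w_j\,Q_{j,k}/Z_k\le\varepsilon^{-\eta/3}. \tag{18}$$

For fixed $k$, the sequence

$$\frac{\hat Z_{j-1}}{JZ_k}\sum_{i=1}^Jw_j^i\,Q_{j,k}(\text{path of particle }i),\qquad j=1,\dots,k,$$

is a martingale with mean one and final value $\hat Z_k/Z_k$. Each increment is a sum of $J$ conditionally independent centered terms.

Let $k^*$ be the first pass at which $|\hat Z_k/Z_k-1|>\varepsilon^{\eta/12}$. By (18), up to and including pass $k^*$ each term lies in an interval of length $2\varepsilon^{-\eta/3}/J$. The Azuma–Hoeffding inequality for the stopped martingale gives

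$$\mathbb P(k^*=k)\le2\exp\big(-\varepsilon^{5\eta/6}J/(2t)\big)\le2\exp(-\varepsilon^{-\eta/6}/2).$$

So $\mathbb P(k^*\le t)$ is negligible.

*Absence of killing.* The probability that any $|\xi|$ exceeds $\Lambda$, or that any noise product exceeds $\varepsilon^{-\eta/8}$, is negligible. By Lemma 1, any other killing at pass $k$ occurs in $\mathcal G_k^+\setminus\mathcal G_k$.

On $\{k^*\ge k\}$ we have $\hat Z_{k-1}\ge Z_{k-1}/2$. By unbiasedness, the expected number of such killings on this event is at most $2J/Z_{k-1}$ times the Feynman–Kac mass of $\mathcal G_k^+\setminus\mathcal G_k$, with the last weight omitted. This is negligible by Lemmas 2 and 3.

*Law of the survivor.* Let $\Omega'$ be the event that $k^*>t$ and no particle is killed, and let $\mu=1_{\mathcal G_t}R_t\Gamma_t/Z_t$. By unbiasedness, the law of the survivor's path restricted to $\Omega'$ is at most $\mu/(1-\varepsilon^{\eta/12})$. Its mass is one up to a negligible amount, so it is within $O(\varepsilon^c)$ of $\mu$ in total variation.

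Put $\Omega=\Omega'\cap\{r|\mathbf z_t|^2\le\delta_0\Lambda\}$. Since $\mu\le e^{C\Lambda^{3/4}}\bar\Gamma_t$, (13) gives $\mathbb P(\Omega^c)=O(\varepsilon^2)$.

Let $\Xi=\sum_jm_j\cdot\zeta_j$, and note that $\sum_j|m_j|^2=O(\lambda^2)$. Lemma 3, with Cauchy–Schwarz on the exceptional set, gives

$$\int|1_{\mathcal G_t}R_t-e^\Xi|\,d\bar\Gamma_t=O(\varepsilon^c).$$

Thus $\mu$ is within $O(\varepsilon^c)$ of the Gaussian law under which the $\zeta_j$ are independent $\mathcal N(m_j,I)$ and $z$ is distributed as under $\bar\Gamma_t$. This law gives negligible probability to the complement of $\mathcal G_t$, and $\bar\zeta_t,\mathbf z_t=\tilde O(1)$ on $\mathcal G_t$. Their first two moments on $\Omega$ therefore agree with the Gaussian moments up to $o(1)$. Finally,

$$t^{-1/2}\sum_jF(x_0)m_j=\frac{\sigma}{\sqrt t}\binom{t+r}{r+1}\nabla_{\mathcal M}U(x_0).$$

This proves (16), and (13) gives (17). □

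### A.1. Proof of Theorem 1

We allow any admissible start at rest. Then $f(v(0))=0$ and $D=\Delta^r$. On $\Omega$, the normal displacements telescope, so (7) gives

$$t^{-1/2}\sum_{k\le t}\xi_k=\frac1t\sum_{k\le t}T^r\Delta^rx_k+\tilde O(t^{-1/2})=F(x_0)\bar\zeta_t+O(\varepsilon^c).$$

Now apply (16) with $\lambda_0=1$. □

### A.2. Proof of Theorem 2

Again we allow any admissible start at rest, with $x(0)=\operatorname{pr}\theta_0$. By (6), the vector $(x,x',\dots,x^{(r-1)})$ solves $v'=X(v)$, where

$$X(v)=\Big(v_1,\dots,v_{r-1},\ f(v)+\frac{\lambda_0\nabla_{\mathcal M}U(v_0)}{(r+1)!}\Big).$$

Choose $R\ge|u|$ so that $|x^{(j)}|\le R-1$ on $[0,S]$ for $1\le j<r$. The field $X$ is bounded and Lipschitz on the set where $v_0\in\mathcal M$ and $|v_j|\le R$ for $j\ge1$.

Let $v^{[m]}$ be the value of $v$ after $m$ runs. Stop the chain when an event $\Omega$ of Lemma 4 fails, or when $|v_j^{[m]}|>R$ for some $j\ge1$. Until then every start is admissible. The first cause of stopping has probability $O(n\varepsilon^2)=o(1)$.

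Before stopping, Lemma 1 and (16) give

$$v^{[m+1]}=v^{[m]}+\frac1n\big(X(v^{[m]})+e_{m+1}+o(1)\big),$$

with a uniform $o(1)$. Here $e_{m+1}$ is zero except in its last component, which is $F(x_0)\bar\zeta_t1_\Omega$ for that run, minus its conditional mean. Set $e_m=0$ after stopping. These martingale differences have bounded second moments, so Doob's inequality gives

$$\max_{m\le Sn}\Big|n^{-1}\sum_{i\le m}e_i\Big|=O_P(n^{-1/2}).$$

By the discrete Gronwall inequality, $v^{[m]}$ is uniformly $o_P(1)$ from the solution at time $m/n$. The second cause of stopping therefore also has probability $o(1)$. Each survivor is within $\tilde O(\varepsilon)$ of $\mathcal M$, so the convergence follows. It is uniform over starts and drifts that admit the same $R$.

The cost is $O(TJ)$, where $t\asymp\kappa^\nu$, $T\asymp\kappa^{(1+\nu)/(2r)}$ and $J=O(t\kappa^{\eta})$. □

### A.3. Proof of Theorem 3

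Consider (6) from rest, with $\gamma=\lambda_0=0$. For $u=0$ the solution is constant. By smooth dependence on $u$, for small $u$ it exists on $[0,1]$ and satisfies $v(s)-v(0)=O(|u|)$. Every term of $\Phi$ is at least quadratic in $v_1,\dots,v_{r-1}$. Hence $x^{(r)}=P_{x(0)}u+O(|u|^2)$, and

$$x(1)=x(0)+P_{x(0)}u/r!+O(|u|^2). \tag{19}$$

Take $\beta=S/M$, and put $\hat x_m=\operatorname{pr}\hat\theta_m$. The bound $r|\mathbf z_t|^2\le\delta_0\Lambda$ in Lemma 4 makes a restart at rest from a survivor admissible. By Section A.1 and Chebyshev's inequality,

$$|\bar g-\nabla_{\mathcal M}U(\hat x_{m-1})|\le\beta$$

except with probability $C/(K\beta^2)+o(1)$. On this event, Section A.2 and (19) give, with probability tending to one,

$$\hat x_m=\hat x_{m-1}+\beta\nabla_{\mathcal M}h(\hat x_{m-1})+O(\beta^2+\beta\rho^{1/r}).$$

The implied constant depends only on $h,V,r$. The points $x_*(m\beta)$ satisfy the same recursion with error $O(\beta^2)$. Gronwall's inequality gives

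$$|\hat x_M-x_*(S)|\le C_S(\beta+\rho^{1/r}),$$

except with probability $CM/(K\beta^2)+o(1)$.

It remains to control the distance to the ridge. Since $2C_0/(qa)\le1/2$, we can iterate (17) along the last chain. Restricted to the event that no stopping has occurred, the final $\mathbf z$ has second moment at most $2rd/(qa)+o(1)$. On that event,

$$\ell(\hat\theta)\ge h(\hat x_M)-\tfrac12\sup_{\mathcal M}\|A\|\,|\mathbf z|^2-o(1).$$

Choose $\beta$ and $\rho$ small, then $q$ large, and then $K$ large. Markov's inequality for $|\mathbf z|^2$ completes both accuracy claims.

The long runs cost $O(MKtJ)=O(\kappa^{2/(2r+1)+\eta})$. By Theorem 2, each chain costs $O(\kappa^{(r+1)/(r(2r+1))+\eta})$, which is no larger. □

### A.4. Proof of Theorem 4

We start with a bound that applies to both examples. At pass $k$, let $j^*$ be a particle that minimizes $V$, with ties broken by index. Define

$$\mathcal C_k=\{j:V(\theta_k^j)\le V(\theta_k^{j^*})+\Lambda^2\varepsilon^2\},\qquad I_k=\sum_{j\in\mathcal C_k}\big(h(\theta_k^j)-h(\theta_k^{j^*})\big)^2 .$$

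The quantity $I_k$ is the same for both signs of $h$. The *pruned* scheme sets all weights outside $\mathcal C_k$ to zero. Let $\mathbb E_0$ denote expectation for the pruned scheme when it is run on the log-likelihood $-\kappa V$.

**Lemma 5.** *If $B\le\kappa$ and $\mathbb E_0\sum q_kI_k\to0$, where the sum is over all passes of all runs, then the scheme fails.*

*Proof.* Except with negligible probability, all $|\log W|$ are at most $\Lambda$. As $|h|\le1$, particles outside $\mathcal C_k$ then have relative weight at most $e^{-\Lambda^2/2}$. They are reported as zero, and the chance that any is ever selected is at most $2B^2e^{-\Lambda^2/2}$. It therefore suffices to treat the pruned scheme.

Record its positions, its resampled indices, and the differences of log-weights within each $\mathcal C_k$. Only the conditional laws of these differences depend on $h$, and they are Gaussian. At pass $k$, the Kullback–Leibler divergence between their laws under $-\kappa V$ and under $h-\kappa V$ is

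$$\frac{q_k}2\min_{y\in\mathbb R}\sum_{j\in\mathcal C_k}(h(\theta_k^j)-y)^2\le\frac{q_kI_k}2 .$$

By the chain rule and Pinsker's inequality, the law of $\hat\theta$ under either sign is within $o(1)$ of its law under $-\kappa V$. Under the latter, one of the events $\{\pm\sin\hat\theta^{(1)}\le0\}$ has probability at least $1/2$. Since $\ell\le h$, the scheme fails. □

Now take the linear example, and condition on all runs before a given one. The inputs of this run are then fixed. Under $\mathbb E_0$ the weights do not involve the first coordinate. The perturbations of that coordinate are therefore independent of the genealogy, of the indices $j^*$, and of the sets $\mathcal C_k$.

The coefficient of $L^i$ in $D^{-1}$ lies in $[0,(i+1)^{r-1}]$. Two members of $\mathcal C_k$ can have distinct ancestors at pass $l\le k$ only if $|\mathcal C_l|\ge2$. Since the sine is $1$-Lipschitz,

$$\mathbb E_0I_k\le2J_k\,t^{2r-2}\sum_{l\le k}\sigma_l^2\,\mathbb P_0(|\mathcal C_l|\ge2). \tag{20}$$

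Fix $l$ with $\sigma_l>0$ and condition on the parents. The variables $V(\theta_l^j)/\sigma_l^2$ are independent noncentral chi-squared with $2m$ degrees of freedom. Let $F_j$ be their distribution functions on $\mathbb R$.

Each $F_j$ is a mixture of central chi-squared distribution functions $G_{2i}$ with $i\ge m$. These satisfy $G_{2i}'=(G_{2i-2}-G_{2i})/2$, where $G_0=1_{[0,\infty)}$. It follows that $F_j^{(m-1)}$ is $1$-Lipschitz.

The Landau–Kolmogorov inequality on a half-line (Schoenberg and Cavaretta 1970) states that

$$\|F'\|_\infty\le C_m\|F\|_\infty^{1-1/m}\|F^{(m)}\|_\infty^{1/m}.$$

Applied on $(-\infty,x]$, it gives $F_j'(x)\le CF_j(x)^{1-1/m}$. Put $\bar F=\sum_jF_j$. By Hölder's inequality, $\bar F^{1/m}$ is Lipschitz with constant $CJ_l^{1/m}$.

Let $\delta=\Lambda^2\varepsilon^2/\sigma_l^2$. Summing over the minimizing particle and one other member of $\mathcal C_l$, we get

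$$\begin{aligned}\mathbb P_0(|\mathcal C_l|\ge2)&\le\int\bar F'(x)\,[\bar F(x+\delta)-\bar F(x)]\,e^{2-\bar F(x)}\,dx\\&\le e^2\int_0^\infty\big[(y^{1/m}+C\delta J_l^{1/m})^m-y\big]e^{-y}\,dy .\end{aligned}$$

If $\delta J_l^{1/m}\le1$, the right side is $O(\delta J_l^{1/m})$. Otherwise this bound on the probability is trivial. Substituting in (20), and using $\sum q_kJ_k\le B$ over all runs, we obtain

$$\mathbb E_0\sum q_kI_k\le C\Lambda^2\varepsilon^2B^{1+1/m}t^{2r-1}\le C\Lambda^2\kappa^{1/m-\eta}\to0 .$$

Lemma 5 completes the proof. □

### A.5. Proof of Theorem 5

By Lemma 5, it suffices to show that a pass with $J\le\kappa$ particles has $\mathbb EI\le C\Lambda^2\varepsilon J$, uniformly over Gaussian laws. If the covariance is zero, then $I=0$. Otherwise ties in $V$ have probability zero.

We bound differences of $h$ by Euclidean distances. Since $V$ is rotation invariant, we may use coordinates in which a particle is $y=(y_1,y_2)$, with independent $y_i\sim\mathcal N(c_i,s_i^2)$. As $I\le4J$, we may restrict, with negligible error, to the event that all particles satisfy $|y_i-c_i|\le\Lambda s_i$.

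Put $Q(y)=|y|^2-1$ and $\delta=\Lambda\varepsilon$. Fix one particle $y$ and condition on the others. Let $y'$ minimize $V$ among them, and write $Q'=Q(y')$. The particle $y$ contributes at most $|y-y'|^2$ to $I$, and only on the event

$$\mathcal E=\{|Q'|\le|Q(y)|\le|Q'|+\beta\}\cap\{|y_i-c_i|\le\Lambda s_i,\ i=1,2\},$$

where $\beta=\sqrt{Q'^2+\delta^2}-|Q'|\le\delta$. Given the other coordinate, $\mathcal E$ confines $y_i^2$ to two intervals of length $\beta$.

Let $a_i=s_i(|c_i|+\Lambda s_i)$, $a_*=\max_ia_i$ and $\mathcal I=\{i:|c_i|>2\Lambda s_i\}$. On $\mathcal E$, both $(y_i-y_i')^2$ and $|y_i^2-y_i'^2|$ are at most $4\Lambda a_i$. For $i\notin\mathcal I$ we use $(y_i-y_i')^2\le4y_i^2+2(y_i'^2-y_i^2)$. Together these give

$$|y-y'|^2\le12\Lambda\sum_{i\in\mathcal I}a_i+4\sum_{i\notin\mathcal I}y_i^2+2|Q(y)-Q'|. \tag{21}$$

We bound the expectation of each term on $\mathcal E$. Coordinates with $s_i=0$ contribute nothing to the two sums. For the others, the density of $y_i^2$ is at most $1/(s_i|y_i|)$.

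If $i\in\mathcal I$, then $s_i|y_i|\ge a_i/3$ on $\mathcal E$. Hence $\mathbb P(\mathcal E)\le C\beta/a_i$, and the first term contributes $O(\Lambda\delta)$.

If $i\notin\mathcal I$, then $|y_i|\le3\Lambda s_i$ on $\mathcal E$. Hence $\mathbb E[y_i^21_{\mathcal E}]\le C\Lambda\beta$, and the second term contributes $O(\Lambda\delta)$.

For the third term, take $i$ with $a_i=a_*$. We claim that

$$\mathbb P(\mathcal E)\le C\sqrt{\Lambda\beta/a_*}.$$

For $i\in\mathcal I$, this follows from $\mathbb P(\mathcal E)\le\min(1,C\beta/a_*)$. For $i\notin\mathcal I$, we have $a_*\le3\Lambda s_i^2$, and $\mathcal E$ confines $y_i$ to a set of length at most $4\sqrt\beta$, which gives the claim. On $\mathcal E$,

$$|Q(y)-Q'|\le\min(8\Lambda a_*,\ 2|Q'|+\beta)=\min(8\Lambda a_*,\ \delta^2/\beta)\le\delta\sqrt{8\Lambda a_*/\beta}.$$

So the third term also contributes $O(\Lambda\delta)$.

Summing over particles gives $\mathbb EI\le C\Lambda^2\varepsilon J$. The total in Lemma 5 is at most $C\Lambda^2\varepsilon B$, which tends to zero when $B\le\kappa^{1/2-\eta}$. □
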